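# Posterior Optimality among All E-processes, with a Polynomial-Time Test for the Schulze Winner

Claude

*Autonomous unpublished manuscript*

**Abstract.** For multivariate Bernoulli data, Tuynman and Mathieu identified the test supermartingale with the largest Bayesian expected log-evidence at every stopping time. We show that the restriction to test supermartingales costs a linear amount of evidence when the null parameter set is non-convex, and we remove it. For an arbitrary null set in $[\varepsilon,1-\varepsilon]^D$, we construct a rescaled Bayes factor that competes with all e-processes at all stopping times. Up to time $T$, its loss is at most $\log(1+\log_2T)+D\log(4+2\log(1/\varepsilon))$, plus the divergence of the prior from the uniform one. The dependence on $T$ is optimal up to an additive constant.

We then turn to voting. A second construction has the same dependence on $T$ for finite unions of polytopes, and it certifies a Schulze winner in polynomial time for any number of candidates. For the opposite null, that a given candidate wins, no polynomial-time e-process achieves a constant fraction of the optimal growth unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

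## 1 Introduction

A poll should stop as soon as its outcome is clear. When voters compare candidates two at a time, that outcome is a statement about $D$ Bernoulli parameters. A hypothesis as simple as "candidate $a$ has not won" is then a non-convex subset of $[0,1]^D$. E-processes let us monitor the evidence against such a hypothesis continuously, and the question is which one to use.

Tuynman and Mathieu [20] score a process $E$, for a prior $\pi$ and a stopping time $\tau$, by
$$G_t(E,\pi,\tau)=\mathbb E_\pi[\log E_{t\wedge\tau}].$$
Their main result [20, Theorem 2] is that one process, the Posterior Optimal E-value (POE), maximises this score among *test supermartingales* for all $t$ and $\tau$ at once.

Our first goal is to compete with *all e-processes*. The difference is large: with twelve candidates, no test supermartingale can certify a Schulze winner who takes 62% of the votes in every duel (Proposition 1). Let $\pi_0$ be the uniform prior. Given any null set in $[\varepsilon,1-\varepsilon]^D$ and a horizon $T$, Theorem 1 provides one e-process $E$ such that
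$$G_t(E',\pi,\tau)\le G_t(E,\pi,\tau)+\log(1+\log_2T)+D\log\Big(4+2\log\frac1\varepsilon\Big)+\mathrm{KL}(\pi,\pi_0)\tag{1}$$
for every e-process $E'$, prior $\pi$, stopping time $\tau$ and $t\le T$. No convexity, smoothness or uniqueness of projections is required. Theorem 2 shows that the term in $T$ is necessary, with the same coefficient.

Our second goal is computational. The Schulze tests of [20] are limited to three candidates, and efficient methods for more are left open there. We give a polynomial-time, nearly optimal e-process for certifying a winner (Theorem 4). We also prove that eliminating a candidate at a nearly optimal rate is hard (Theorem 5).

**Prior works in sequential testing with e-values.** POE builds on growth-rate optimal e-values [6] and on [19]. Test supermartingales are known to be powerless against some nulls [14]. Optimal first-order rates are known in great generality [1, 4, 13], and universal inference [21] attains them on finite alphabets [18]. However, it loses $\frac d2\log t$ against a $d$-dimensional exponential family null with a composite alternative [7]. For such nulls, Hao and Grünwald [7] show that Bayes factors are asymptotically optimal at a fixed sample size. Rescaling Bayes factors into e-variables is studied in [22]. Koolen and Grünwald [10] characterise the best e-process for one randomised stopping time.

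The closest result to ours is due to Corenflos [2], who compares e-processes with the best e-variables at deterministic times. He records a general bound $\log(T+1)$ on the loss. For a Gaussian location null he proves that the loss is $(1-s^2+o(1))\log\log T$, where $s^2<1$ is the variance under the alternative, and he expects this order in more models. Inequality (1) establishes it non-asymptotically in the Bernoulli model, uniformly over null sets and over data-dependent stopping times.

**Prior works in computational social choice.** Paths are used to certify Schulze outcomes in [8], and bribery in Schulze elections is NP-hard [12]. Our projection problems are statistical analogues of the margin of victory in tournaments [5]. Minimum cuts and reductions from covering problems are established tools in that literature.

## 2 Statistical tests for preference voting

We observe i.i.d. vectors $X^1,X^2,\dots$ with law $P_\theta=\bigotimes_{d=1}^D\mathrm{Ber}(\theta_d)$. We write $\hat\mu_t$ for the mean of $X^{:t}=(X^1,\dots,X^t)$ and $P_\theta(X^{:t})$ for the likelihood. For a prior $W$, we set $P_W=\int P_\theta\,dW(\theta)$ and write $\mathbb E_W$ for the expectation when $\theta\sim W$. We abbreviate $\mathrm{KL}(P_\mu,P_\theta)$ to $\mathrm{KL}(\mu,\theta)$. Throughout, the null set $\Theta_0$ is nonempty and is the closure of its intersection with $(0,1)^D$.

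With $N$ candidates, $D=\binom N2$, and $\theta_{ij}=1-\theta_{ji}$ is the probability that $i$ is preferred to $j$. Let $\mathrm{str}(i,j)$ be the maximum, over paths from $i$ to $j$, of the smallest entry of $\theta$ along the path. The advantage $g_{ab}$ of $a$ over $b$ is

- $\theta_{ab}-1/2$ in the Condorcet system;
- $\sum_{j\ne a}\theta_{aj}-\sum_{j\ne b}\theta_{bj}$ in the Borda system;
- $\mathrm{str}(a,b)-\mathrm{str}(b,a)$ in the Schulze system [16].

Each system gives two nulls,
$$\Theta^a=\{\theta:\min_{b\ne a}g_{ab}\ge0\},\qquad\Theta^{\neg a}=\{\theta:\min_{b\ne a}g_{ab}\le0\}.$$
Rejecting $\Theta^a$ eliminates $a$. Rejecting $\Theta^{\neg a}$ certifies that $a$ wins.

Each of these six sets is a union of at most $(2D)^{2D}$ polytopes, each containing the centre of the cube and defined by $O(D)$ inequalities. This is immediate for Condorcet and Borda. The Schulze sets are closed, and membership depends only on the weak ordering of the $2D$ entries $\theta_{ij}$.

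## 3 E-processes for preference voting

### 3.1 Basics of e-processes

Stopping times take values in $\{1,2,\dots,\infty\}$.

**Definition 1.** A nonnegative adapted process $(E_t)_{t\ge1}$ is an *e-process* if $\mathbb E_\theta[E_\tau]\le1$ for every $\theta\in\Theta_0$ and every bounded stopping time $\tau$. It is a *test supermartingale* if, with $E_0=1$, it is a supermartingale under every $\theta\in\Theta_0$.

Every test supermartingale is an e-process. POE is the test supermartingale whose $t$-th factor is the ratio of the posterior predictive law to its one-step reverse information projection on the null.

### 3.2 The limits of POE

Two rates are relevant:
$$K(\mu)=\min_{\theta\in\Theta_0}\mathrm{KL}(\mu,\theta),\qquad K_1(\mu)=\min_W\mathrm{KL}(P_\mu,P_W).$$
In the second, $W$ ranges over priors on $\Theta_0$ and both laws concern a single observation. Clearly $K_1\le K$. The guarantees of [20] involve $K_1$, while the classical lower bound on the sample size is $\log(1/\alpha)/K(\mu)$ [1].

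**Proposition 1.**

1. Every test supermartingale $M$ satisfies $\mathbb E_\mu[\log M_t]\le tK_1(\mu)$.
2. $K_1=K$ on $(0,1)^D$ if and only if $\Theta_0$ is convex. Otherwise $K_1<K$ on a nonempty open set.
3. Let $\Theta_0$ be the Schulze null $\Theta^{\neg a}$, and let $\mu\in(0,1)^D$ satisfy $\max_j\mu_{aj}\le(1+2/\sqrt{N-1})^{-1}$. Then every test supermartingale is also a supermartingale under $\mu$, so its level-$\alpha$ test has power at most $\alpha$.

The proof is in Appendix A. For $N=12$, the threshold in part 3 exceeds $0.62$.

### 3.3 Posterior optimality among all e-processes

Fix nonincreasing weights $\omega_j\ge0$ with $\sum_{j\ge0}\omega_j\le1$, and put $w_t=\omega_{\lfloor\log_2t\rfloor}$, as in the stitching method [9]. We use two choices.

- With a horizon $T$, take $\omega_j=1/(1+\log_2T)$ for $j\le\log_2T$ and $\omega_j=0$ afterwards.
- Without a horizon, take $\omega_j=1/((j+1)(j+2))$, so that $\log(1/w_t)\le2\log(2+\log_2t)$.

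Both of our constructions rest on the following lemma.

**Lemma 1.** Let $R_t>0$ be adapted, and suppose that for some constants $A$ and $B$:

- **(V)** $\mathbb E_{\pi_0}[w_\tau P_\theta(X^{:\tau})/R_\tau]\le A$ for all $\theta\in\Theta_0$ and all bounded stopping times $\tau$;
- **(O)** there is one prior $W$ on $\Theta_0$ with $R_t\le BP_W(X^{:t})$ for all $t$.

Then
$$E_t=\frac{w_t\,P_{\pi_0}(X^{:t})}{A\,R_t}\tag{2}$$
is an e-process. For every e-process $E'$, stopping time $\tau$, prior $\pi$ and $t$ with $w_t>0$,
$$\mathbb E_{\pi_0}\big[E'_{t\wedge\tau}/E_{t\wedge\tau}\big]\le AB/w_t,\tag{3}$$
$$G_t(E',\pi,\tau)\le G_t(E,\pi,\tau)+\log(AB/w_t)+\mathrm{KL}(\pi,\pi_0).\tag{4}$$

*Proof.* Summing over stopped sequences gives $\mathbb E_\theta[E_\tau]=A^{-1}\mathbb E_{\pi_0}[w_\tau P_\theta(X^{:\tau})/R_\tau]\le1$. With $\sigma=t\wedge\tau$, we have $w_\sigma\ge w_t$, and therefore
$$\mathbb E_{\pi_0}\Big[\frac{E'_\sigma}{E_\sigma}\Big]\le\frac{AB}{w_t}\,\mathbb E_{\pi_0}\Big[E'_\sigma\frac{P_W(X^{:\sigma})}{P_{\pi_0}(X^{:\sigma})}\Big]=\frac{AB}{w_t}\,\mathbb E_W[E'_\sigma]\le\frac{AB}{w_t}.$$
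The joint laws of the parameter and the data under $\pi$ and $\pi_0$ have divergence $\mathrm{KL}(\pi,\pi_0)$. The Donsker–Varadhan inequality thus turns (3) into (4). ∎

The difficulty is to satisfy (V) and (O) together. We do so with the law of a ridge-penalised maximum likelihood estimator. For $u\in\mathbb R^D$, let
$$\ell_\theta(u)=\sum_d\big(u_d\log\theta_d+(1-u_d)\log(1-\theta_d)\big).$$
This function is affine in $u$, with slope $\eta(\theta)=(\log\frac{\theta_d}{1-\theta_d})_d$, and $P_\theta(X^{:t})=e^{t\ell_\theta(\hat\mu_t)}$.

**Theorem 1 (Arbitrary null sets).** Let $\Theta_0\subseteq[\varepsilon,1-\varepsilon]^D$ and $L=\log(1/\varepsilon)$. Choose measurably
$$\vartheta^\star(y)\in\operatorname*{argmax}_{\vartheta\in\Theta_0}\Big\{\ell_\vartheta(y)-\tfrac18\|\eta(\vartheta)\|^2\Big\},$$
and let $W$ be the law of $\vartheta^\star(Y)$ for $Y$ uniform on $[-L/4,1+L/4]^D$. Then
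$$E_t=\frac{w_t}{(4+2L)^D}\cdot\frac{P_{\pi_0}(X^{:t})}{P_W(X^{:t})}$$
is an e-process, and it satisfies (3) and (4) with $A=(4+2L)^D$ and $B=1$. In particular, (1) holds.

The proof is in Appendix B. The penalty plays the role of a Moreau regularisation [11], and it absorbs the fluctuations of $\hat\mu_t$.

The condition $\Theta_0\subseteq[\varepsilon,1-\varepsilon]^D$ is also assumed in the concentration bound for POE [20, Theorem 3]. The restricted Jeffreys priors used there have finite $\mathrm{KL}(\pi,\pi_0)$. Unlike POE, the process $E$ does not depend on $\pi$. Averaging it with POE retains both guarantees at a cost of $\log2$.

The exact optimality of POE cannot be extended to all e-processes, and the loss in (1) has the right size.

**Theorem 2 (Lower bound).** Let $D\ge2$ and $T\ge16$. There is a null set $\Theta_0\subseteq[1/4,3/4]^D$ of Lebesgue measure zero with the following property. For every e-process $E$, there are a time $t\le T$ and an e-process $E'$ such that
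$$G_t(E',\pi_0,t)\ge G_t(E,\pi_0,t)+\log\lfloor\log_{16}T\rfloor-7.$$

The proof is in Appendix C. For fixed $D\ge2$ and $\varepsilon\le1/4$, the optimal loss under $\pi_0$, in the worst case over null sets, is therefore $\log\log T+O(1)$.

### 3.4 Unions of polytopes

Voting nulls touch the boundary of the cube, and $P_W$ may be hard to evaluate. Our second construction addresses both points with a penalty of BIC type [17].

Let $\Theta_0=C_1\cup\dots\cup C_J$, where each polytope $C_i$ *meets* $[\varepsilon,1-\varepsilon]^D$. Suppose that each $C_i$ is defined by fewer than $m$ inequalities, counting the $2D$ inequalities of the cube. Let $\hat\theta_{i,t}$ maximise the likelihood over $C_i$, and let $k_{i,t}$ be the dimension of the smallest face of $C_i$ containing it. A *section* is a nonempty intersection of some $C_i$ with an affine subspace.

**Theorem 3.** Let $\mathcal F$ be a finite family of sections, and suppose that
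$$\max_i\,t^{-k_{i,t}/2}P_{\hat\theta_{i,t}}(X^{:t})\le R_t\le\max_{F\in\mathcal F}\,t^{-\dim F/2}\max_{\theta\in F}P_\theta(X^{:t}).\tag{5}$$
Then (V) and (O) hold with $A=(4m^2/\varepsilon)^D$ and $B=m^{2D}|\mathcal F|$.

The proof is in Appendix D. One can always take for $\mathcal F$ the faces of the $C_i$, of which there are at most $Jm^D$, and for $R_t$ either side of (5). For all six voting nulls we may take $\varepsilon=1/2$, which gives $\log(AB)=O(N^2\log N)$.

## 4 Statistical testing

Let $E$ be the e-process of Theorem 1 or Theorem 3, with the horizon-free weights. We reject the null at $\tau_\alpha=\inf\{t:E_t\ge1/\alpha\}$. This test has level $\alpha$ by Markov's inequality.

**Corollary 1.**

1. Let $\tau'$ be the rejection time of any sequential test of level $\alpha'$. For every $t$,
$$\mathbb P_{\pi_0}(\tau'\le t\text{ and }\tau'<\tau_\alpha)\le\frac{AB}{w_t}\cdot\frac{\alpha'}\alpha.$$
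2. For $\mu\notin\Theta_0$, we have $\limsup_{\alpha\to0}\mathbb E_\mu[\tau_\alpha]/\log(1/\alpha)\le1/K(\mu)$.
3. Suppose that $\Theta_0$ is not convex and that $\pi$ has a density which is positive outside $\Theta_0$. For every test supermartingale $M$, including POE,
$$\liminf_{t\to\infty}\frac{G_t(E,\pi,t)-G_t(M,\pi,t)}t\ge\int(K-K_1)\,d\pi>0.$$

*Proof.* For part 1, apply (3) and Markov's inequality to the e-process $E'_s=\mathbf 1\{\tau'\le s\}/\alpha'$, stopped at $t\wedge\tau'$.

Next, $R_t\le\max_{\Theta_0}P_\theta(X^{:t})$ and
$$P_{\pi_0}(X^{:t})=\prod_d\Big[(t+1)\binom t{t\hat\mu_{t,d}}\Big]^{-1}\ge(t+1)^{-D}P_{\hat\mu_t}(X^{:t}).$$
It follows that
$$\log E_t\ge tK(\hat\mu_t)-D\log(t+1)-\log(A/w_t).\tag{6}$$
The function $K$ is nonnegative, bounded and lower semicontinuous. Given $0<\kappa<K(\mu)$, Hoeffding's inequality therefore shows that $\sum_t\mathbb P_\mu(K(\hat\mu_t)\le\kappa)<\infty$. By (6), $\mathbb E_\mu[\tau_\alpha]\le(1+o(1))\log(1/\alpha)/\kappa$, which proves part 2. Part 3 follows from (6), Fatou's lemma and Proposition 1. ∎

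Part 2 is the first-order optimality already known for universal inference [18]. Part 1 is a finite-sample comparison with every competing test.

## 5 Computing the Schulze e-process

### 5.1 Certifying a winner

**Theorem 4.** For the Schulze null $\Theta^{\neg a}$, Algorithm 1 computes $R_t$ from $\hat\mu_t$ in $O(N^9t)$ operations on real numbers. The process (2) is then an e-process satisfying (3) and (4) with $\log(AB)=O(N^2\log N)$.

**Algorithm 1.** Let $\mathcal S_t$ be the set of fractions $i/(jt)\in[1/2,1]$ with integers $i$ and $1\le j\le2D$. For each $s\in\mathcal S_t$:

1. For each ordered pair $e$ and each $z\in[0,1]$, define the cost
$$c_e(z)=-t\hat\mu_{t,e}\log z-t(1-\hat\mu_{t,e})\log(1-z)+\tfrac12\log t\cdot\mathbf 1\{z\notin\{0,1,s,1-s\}\},$$
with $0\log0=0$. Compute $c_e^0=\min c_e$, the length $x_e=\min_{z\ge s}c_e(z)-c^0_e$ and the capacity $y_e=\min_{z\le s}c_e(z)-c^0_e$.
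2. Write $y(S)=\sum_{i\in S,j\notin S}y_{ij}$. Using shortest paths for the lengths $x$ and minimum cuts for the capacities $y$, compute
$$\Delta_s=\min_{b\ne a,\ v\ne b}\Big\{x_{bv}-y_{vb}+\mathrm{dist}_x(v,a)+\min_{S\supseteq\{a,v\},\ b\notin S}y(S)\Big\}.$$
3. Set $\Phi_s=\Delta_s+\sum_{i<j}c^0_{ij}+\frac12\log t\cdot\mathbf 1\{s\notin\{1/2,1\}\}$.

Return $R_t=\exp(-\min_s\Phi_s)$.

The proof is in Appendix E. Running the $N$ tests at level $\alpha/N$ each identifies the winner with error probability at most $\alpha$.

### 5.2 Eliminating a candidate

For the Schulze null $\Theta^a$, consider the growth requirement
$$\mathbb E_\mu[\log E_t]\ge c\,tK(\mu)-q(N)\,t^{3/4}\quad\text{for all }N,\ t,\ \mu.\tag{7}$$

**Theorem 5.** The e-process of Theorem 3, with horizon-free weights, satisfies (7) with $c=1$ and some polynomial $q$. However, suppose that an algorithm running in time polynomial in $N$ and $t$ outputs an e-process for $\Theta^a$ satisfying (7), for some constant $c>0$ and polynomial $q$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.

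The proof is in Appendix F.

## 6 Conclusion and future work

Posterior optimality extends from test supermartingales to all e-processes at a worst-case cost of $\log\log T+O(1)$ in fixed dimension. On non-convex nulls, the gain over POE is linear in time. For the Schulze system, certifying a winner is tractable, while eliminating a candidate at a nearly optimal rate is hard.

Our bounds have limits. Inequality (4) says nothing when $\mathrm{KL}(\pi,\pi_0)=\infty$, and we do not know the best dependence on $D$. The constants of Theorem 3 are large and we have run no experiments, so we do not claim an advantage over universal inference at small sample sizes. Extending the results to adaptively chosen duels remains open.

## References

[1] S. Agrawal, A. Ram and A. Ramdas. On stopping times of power-one sequential tests: tight lower and upper bounds. arXiv:2504.19952.

[2] A. Corenflos. An iterated-logarithm price of anytime validity for log-optimal e-processes. arXiv:2611.11874, 2026.

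[3] T. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Trans. Inform. Theory* 42, 1996.

[4] R. Degenne and G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.

[5] M. Döring and J. Peters. Margin of victory for weighted tournament solutions. arXiv:2408.06873.

[6] P. Grünwald, R. de Heide and W. Koolen. Safe testing. *J. R. Stat. Soc. B* 86, 2024.

[7] Y. Hao and P. Grünwald. E-values for exponential families: the general case. *Bernoulli* 32, 2026.

[8] L. Hemaspaandra, R. Lavaee and C. Menton. Schulze and ranked-pairs voting are fixed-parameter tractable to bribe, manipulate, and control. arXiv:1210.6963.

[9] S. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* 49, 2021.

[10] W. Koolen and P. Grünwald. Log-optimal anytime-valid E-values. *Int. J. Approx. Reason.* 141, 2022.

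[11] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* 93, 1965.

[12] D. Parkes and L. Xia. A complexity-of-strategic-behavior comparison between Schulze's rule and ranked pairs. *AAAI*, 2012.

[13] A. Ram and A. Ramdas. The optimal betting wealth growth rate. arXiv:2604.25280, 2026.

[14] A. Ramdas, J. Ruf, M. Larsson and W. Koolen. Testing exchangeability: fork-convexity, supermartingales and e-processes. *Int. J. Approx. Reason.* 141, 2022.

[15] R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *STOC*, 1997.

[16] M. Schulze. A new monotonic, clone-independent, reversal symmetric, and Condorcet-consistent single-winner election method. *Soc. Choice Welf.* 36, 2011.

[17] G. Schwarz. Estimating the dimension of a model. *Ann. Statist.* 6, 1978.

[18] S. Shekhar. Optimal anytime-valid tests for composite nulls. arXiv:2512.20039, 2025.

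[19] R. Turner and P. Grünwald. Exact anytime-valid confidence intervals for contingency tables and beyond. arXiv:2203.09785.

[20] A. Tuynman and T. Mathieu. Optimal posterior e-values with non-convex parameter sets with applications to voting systems. arXiv:2606.29998, 2026.

[21] L. Wasserman, A. Ramdas and S. Balakrishnan. Universal inference. *PNAS* 117, 2020.

[22] Rescaled Bayes factors: a class of e-variables. arXiv:2409.14806, 2024.

In the appendices, $\pi$ without a subscript is the usual constant.

## A Proof of Proposition 1

**Part 1.** The supermartingale inequality holds at every history for $\theta\in\Theta_0\cap(0,1)^D$. By continuity it holds for all $\theta\in\Theta_0$. Hence $M$ is a supermartingale when the observations are i.i.d. from any one-step mixture $P_W$. Jensen's inequality then gives $\mathbb E_\mu[\log M_t]\le t\,\mathrm{KL}(P_\mu,P_W)$.

**Part 2.** For convex $\Theta_0$, the equality is [20, Lemma 3].

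Conversely, assume that $K_1=K$ on $(0,1)^D$. Take $\mu\in(0,1)^D\setminus\Theta_0$, and let $\hat\theta\in(0,1)^D$ attain $K(\mu)$. Put $\mu_r=\hat\theta+r(\mu-\hat\theta)$ for $0\le r\le1$. For $\theta\in\Theta_0\cap(0,1)^D$, the difference $\mathrm{KL}(\mu_r,\theta)-\mathrm{KL}(\mu_r,\hat\theta)$ is affine in $r$ and nonnegative at both ends. So $\hat\theta$ attains $K(\mu_r)$, and the point mass at $\hat\theta$ attains $K_1(\mu_r)$.

The first-order condition towards $\theta\in\Theta_0$ reads
$$1\ge\mathbb E_{\mu_r}\Big[\frac{P_\theta(X^1)}{P_{\hat\theta}(X^1)}\Big]=\prod_d\big(1+r\nu_d(\theta_d-\hat\theta_d)\big),\qquad\nu_d=\frac{\mu_d-\hat\theta_d}{\hat\theta_d(1-\hat\theta_d)}.$$
Letting $r\to0$ gives $\langle\nu,\theta-\hat\theta\rangle\le0$, whereas $\langle\nu,\mu-\hat\theta\rangle>0$. Thus $\mu\notin\mathrm{conv}\,\Theta_0$. We have shown that $\mathrm{conv}\,\Theta_0\cap(0,1)^D\subseteq\Theta_0$, and taking closures proves convexity.

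Finally, both rates are continuous on $(0,1)^D$, since each is the negative entropy of $P_\mu$ plus a finite concave function of $P_\mu$. The set where $K_1<K$ is therefore open.

**Part 3.** It suffices to write $P_\mu$ as a one-step null mixture. We keep the duels not involving $a$ at their values under $\mu$, and consider only the duels of $a$.

Let $r=1/\sqrt{N-1}$. For $b\ne a$, define $\theta^b$ by $\theta^b_{ba}=1/(1+r)$ and $\theta^b_{aj}=1/(1+r)$ for $j\ne a,b$. Then $\mathrm{str}(b,a)\ge\mathrm{str}(a,b)$, so $\theta^b\in\Theta^{\neg a}$. Let $\bar P$ be the average of the laws $P_{\theta^b}$, and let $\mathbf 1$ be the outcome in which $a$ wins every duel. If $a$ loses $k$ duels in the outcome $x$, then
$$\frac{\bar P(x)}{\bar P(\mathbf 1)}=(1-kr^2)r^k+kr^2\,r^{k-2}\le(2r)^k\le\frac{P_\mu(x)}{P_\mu(\mathbf 1)}.$$
Hence $P_\mu$ is a multiple of $\bar P$ plus a nonnegative measure on the outcomes $x\ne\mathbf 1$. The point mass at such an outcome is a null law, because it has $\theta_{ba}=1$ for some $b$. ∎

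## B Proof of Theorem 1

Take $R_t=P_W(X^{:t})$, so that (O) holds with $B=1$. To prove (V), fix $\theta\in\Theta_0$ and write $\eta=\eta(\theta)\in[-L,L]^D$. All integrals below are over $[0,1]^D$.

**Step 1: a shift.** For $\vartheta\in\Theta_0$, define
$$g_\vartheta=\eta(\vartheta)-\eta,\qquad f_\vartheta(u)=\ell_\vartheta(u)-\ell_\theta(u)-\tfrac18\|g_\vartheta\|^2,\qquad h=\max_{\vartheta\in\Theta_0}f_\vartheta.$$
Each $f_\vartheta$ is affine, and $h\ge f_\theta=0$. Expanding the square gives
$$\ell_\vartheta(y+\eta/4)-\tfrac18\|\eta(\vartheta)\|^2=f_\vartheta(y)+\ell_\theta(y)+\tfrac18\|\eta\|^2.$$
So $\vartheta_y=\vartheta^\star(y+\eta/4)$ satisfies $f_{\vartheta_y}(y)=h(y)$. The shifted cube $[0,1]^D+\eta/4$ lies in the support of $Y$, which has volume $V=(1+L/2)^D$. Therefore
$$P_W(X^{:t})\ge\frac1V\int P_{\vartheta_y}(X^{:t})\,dy.\tag{8}$$

**Step 2: a supermartingale.** Fix $\mu\in[0,1]^D$. By Hoeffding's lemma,
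$$M^y_t=\exp\Big(-t\langle g_{\vartheta_y},\hat\mu_t-\mu\rangle-\tfrac t8\|g_{\vartheta_y}\|^2\Big)$$
is a supermartingale under $\mu$, with $M_0^y=1$. Moreover,
$$\frac{P_{\vartheta_y}(X^{:t})}{P_\theta(X^{:t})}=\frac{e^{tf_{\vartheta_y}(\mu)}}{M^y_t}.\tag{9}$$

**Step 3: midpoints.** Let $q_j$ be the probability density on $[0,1]^D$ proportional to $e^{-2^{j+1}h}$. For $z\in[0,1]^D$, put $y=(\mu+z)/2$. Since $f_{\vartheta_y}$ is affine, lies below $h$ and touches it at $y$,
$$f_{\vartheta_y}(\mu)=2f_{\vartheta_y}(y)-f_{\vartheta_y}(z)\ge2h(y)-h(z).$$
If $2^j\le t<2^{j+1}$, then $h\ge0$ gives $tf_{\vartheta_y}(\mu)\ge2^{j+1}(h(y)-h(z))$. In other words, $e^{tf_{\vartheta_y}(\mu)}\ge q_j(z)/q_j(y)$.

Now restrict the integral in (8) to these midpoints and use (9):
$$\frac{P_W(X^{:t})}{P_\theta(X^{:t})}\ge\frac1{2^DV}\int\frac{q_j(z)}{q_j(y)\,M^y_t}\,dz.$$
Jensen's inequality for the density $q_j$ yields
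$$\frac{P_\theta(X^{:t})}{P_W(X^{:t})}\le2^DV\int q_j(z)\,q_j(y)\,M_t^y\,dz.$$

**Step 4: integration.** We have shown that, for every $t\ge1$,
$$w_t\frac{P_\theta(X^{:t})}{P_W(X^{:t})}\le2^DV\sum_j\omega_j\int q_j(z)\,q_j\Big(\frac{\mu+z}2\Big)M_t^{(\mu+z)/2}\,dz.$$
Stop at $\tau$ and take expectations under $\mu$, using $\mathbb E_\mu[M^y_\tau]\le1$. Then integrate over $\mu$, using $\int q_j(\frac{\mu+z}2)\,d\mu\le2^D$. This gives (V) with $A=4^DV=(4+2L)^D$, and Lemma 1 concludes the proof. ∎

## C Proof of Theorem 2

As in [2, 10], we average the e-process constraint over null parameters, using a different stopping time for each.

Let $J=\lfloor\log_{16}T\rfloor$, $n=4^J$ and $t_j=4^jn\le T$ for $1\le j\le J$. Put $u_\phi=(\cos\phi,\sin\phi)$. The null consists of the laws $P_\phi$ with $\eta=(u_\phi/n,0,\dots,0)$. Let $\xi_t$ be the first two coordinates of $\hat\mu_t$, each minus $1/2$. Since $0\le\log\cosh x\le x^2/2$ and $t_j\le n^2$,
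$$e^{-1/8}\le\frac{P_\phi(X^{:t_j})}{2^{-Dt_j}\exp(4^j\langle u_\phi,\xi_{t_j}\rangle)}\le1.\tag{10}$$
Define $\bar R_j=2^{-j-Dt_j}\exp(4^j\|\xi_{t_j}\|)$. All expectations below are under $\pi_0$.

**The competitor.** If $\|\xi\|\le1$, then $\|\xi\|-\langle u_\phi,\xi\rangle\ge\frac12\langle u_\phi^\perp,\xi\rangle^2$. The two coordinates of $\xi_{t_j}$ are independent and uniform on a grid of $t_j+1$ points with mesh $1/t_j$. One coordinate of $u_\phi^\perp$ has absolute value at least $1/\sqrt2$. Conditioning on the other coordinate of $\xi_{t_j}$ and comparing the sum with a Gaussian integral gives
$$\mathbb E\big[P_\phi(X^{:t_j})/\bar R_j\big]\le2^j\big(1/t_j+2\sqrt\pi\,2^{-j}\big)\le5.$$
Hence the process $E^{(j)}$ that equals $0$ before $t_j$, and $P_{\pi_0}(X^{:t_j})/(5\bar R_j)$ from $t_j$ on, is an e-process.

**An arbitrary e-process $E$.** Let $\hat\phi$ be the angle of $\xi_n$, with $\hat\phi=0$ if $\xi_n=0$. The arcs $I_j=\hat\phi+(2^{-j},2^{1-j}]$ are disjoint and known at time $n$. Against $P_\phi$, stop at $t_j$ if $\phi\in I_j$, and at $T$ if $\phi$ lies in no arc. Put $R_j=\int_{I_j}P_\phi(X^{:t_j})\,d\phi$. Integrating the e-process inequality over $\phi$ gives
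$$\sum_j\mathbb E\big[E_{t_j}R_j/P_{\pi_0}(X^{:t_j})\big]\le2\pi.$$
Some term is at most $2\pi/J$. For that $j$, Jensen's inequality gives
$$\mathbb E\log E_{t_j}\le\mathbb E\log E^{(j)}_{t_j}-\log J+\log(10\pi)+\mathbb E\log(\bar R_j/R_j).\tag{11}$$

By (10) and Jensen's inequality,
$$\log(\bar R_j/R_j)\le\tfrac18+4^j\Big(\|\xi_{t_j}\|-2^j\int_{I_j}\langle u_\phi,\xi_{t_j}\rangle\,d\phi\Big).$$
Laplace's rule of succession gives $\mathbb E[\xi_{t_j}\mid X^{:n}]=\lambda\xi_n$ with $\lambda\ge1-2/n\ge1-2\cdot4^{-j}$. On $I_j$ we have $\langle u_\phi,\xi_n\rangle\ge(1-2\cdot4^{-j})\|\xi_n\|$. Also $\mathbb E\|\xi_{t_j}\|\le\mathbb E\|\xi_n\|\le1/\sqrt2$, because $\xi_{t_j}$ is an average of block means distributed as $\xi_n$. Therefore
$$\mathbb E\log(\bar R_j/R_j)\le\tfrac18+4\,\mathbb E\|\xi_n\|<3.$$
Since $\log(10\pi)<4$, the theorem follows from (11). ∎

## D Proof of Theorem 3

**Condition (V).** Fix $\theta\in\Theta_0$, a polytope $C=C_i$ containing it, and a point $c\in C\cap[\varepsilon,1-\varepsilon]^D$. Write $\hat\mu=\hat\mu_t$ and $\hat\theta=\hat\theta_{i,t}$. Let $F$ be the face whose relative interior contains $\hat\theta$, and let $k=\dim F$.

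The function $\vartheta\mapsto\ell_\vartheta(\hat\mu)$, with $0\log0=0$, is 1-strongly concave. Hence
$$P_\theta(X^{:t})/R_t\le t^{k/2}\exp\big(-t\|\hat\theta-\theta\|^2/2\big).\tag{12}$$
Its gradient at $\hat\theta$ is $\nu=p-q$, where $p_d=\hat\mu_d/\hat\theta_d$ and $q_d=(1-\hat\mu_d)/(1-\hat\theta_d)$, with $0/0=0$. This gradient has three properties.

- It belongs to $F^\perp$, the orthogonal complement of the directions of $F$.
- The optimality condition $\langle\nu,c-\hat\theta\rangle\le0$ reads $\sum_d(p_dc_d+q_d(1-c_d))\le D$. So $\|\nu\|_\infty\le D/\varepsilon$.
- With $\Sigma(\vartheta)=\mathrm{diag}(\vartheta_d(1-\vartheta_d))$, we have $\hat\mu-\hat\theta=\Sigma(\hat\theta)\nu$.

The last two properties give
$$\|\hat\mu-\theta-\Sigma(\theta)\nu\|\le\kappa\|\hat\theta-\theta\|,\qquad\kappa=1+D/\varepsilon.$$
The space $\Sigma(\theta)F^\perp$ has dimension at most $D-k$. Let $\Pi$ be the orthogonal projection on a $k$-dimensional subspace orthogonal to it, chosen as a function of $\theta$ and $F$ only. Then $\|\Pi(\hat\mu-\theta)\|\le\kappa\|\hat\theta-\theta\|$. With $\beta=1/(2\kappa^2)$, (12) becomes
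$$P_\theta(X^{:t})/R_t\le\sum_{F\text{ face of }C}Z^F_t,\qquad Z_t^F=t^{k/2}e^{-\beta t\|\Pi(\hat\mu_t-\theta)\|^2}.$$

Fix $F$ and $\mu$, and put $z=\Pi(\mu-\theta)$. Expanding $\|\Pi(\hat\mu_t-\theta)-z/2\|^2\ge0$ gives
$$\|\Pi(\hat\mu_t-\theta)\|^2\ge\langle z,\hat\mu_t-\mu\rangle+\tfrac34\|z\|^2.$$
As $\beta\le2$, it follows that
$$Z^F_t\le t^{k/2}e^{-\beta t\|z\|^2/2}\cdot\exp\big(-\beta t\langle z,\hat\mu_t-\mu\rangle-t\beta^2\|z\|^2/8\big).$$
The last factor is a supermartingale under $\mu$, by Hoeffding's lemma. Hence
$$\mathbb E_\mu[w_\tau Z^F_\tau]\le\sum_j\omega_j2^{(j+1)k/2}e^{-\beta2^j\|z\|^2/2}.$$

Under $\pi_0$, the vector $z$ has density at most $2^{D/2}$ on the range of $\Pi$. Indeed, write $\Pi$ as a $k\times D$ matrix with orthonormal rows. By the Cauchy–Binet formula, some $k\times k$ minor has absolute value at least $2^{-D/2}$, and we can condition on the remaining coordinates of $\mu$. A Gaussian integral now gives
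$$\mathbb E_{\pi_0}[w_\tau Z^F_\tau]\le2^{D/2}(4\pi/\beta)^{k/2}\le(8\kappa)^D.$$
Each face is determined by at most $D$ tight inequalities, so there are at most $m^D$ faces. Since $\kappa\le m/(2\varepsilon)$, (V) holds with $A=(4m^2/\varepsilon)^D$.

**Condition (O).** We use the universal portfolio bound of [3]. For any $a^1,\dots,a^n\in[0,\infty)^{k+1}$,
$$\max_b\prod_{i=1}^n\langle b,a^i\rangle\le2(n+1)^{k/2}\int\prod_{i=1}^n\langle b,a^i\rangle\,d\mathrm{Dir}(b),$$
where $b$ ranges over probability vectors and $\mathrm{Dir}$ is the Dirichlet$(\frac12,\dots,\frac12)$ law.

The barycentric subdivision of a $k$-dimensional section has at most $m^k$ simplices. On each simplex $\sigma$, the likelihood is a product of the above form in the barycentric coordinates, with $n=Dt$. Let $W_\sigma$ be the Dirichlet prior on $\sigma$. Then
$$t^{-k/2}\max_{\theta\in\sigma}P_\theta(X^{:t})\le2(D+1)^{D/2}P_{W_\sigma}(X^{:t})\le m^DP_{W_\sigma}(X^{:t}).$$
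The average $W$ of these at most $m^D|\mathcal F|$ priors satisfies (O) with $B=m^{2D}|\mathcal F|$. ∎

## E Proof of Theorem 4

**The polytopes.** A *certificate* $(S,\gamma)$ consists of a set $S\ni a$ of candidates and a simple path $\gamma$ ending at $a$, whose first vertex is the only one outside $S$. For $s\in[1/2,1]$, define the box
$$\mathcal B_s(S,\gamma)=\{\theta:\ \theta_e\ge s\text{ for }e\in\gamma,\ \ \theta_f\le s\text{ for }f\in S\times S^c\}.$$
The union $C(S,\gamma)=\bigcup_s\mathcal B_s(S,\gamma)$ is the polytope defined by $\theta_e\ge1/2$ and $\theta_e\ge\theta_f$ for all such $e$ and $f$. It contains the centre of the cube and has fewer than $N^3$ inequalities. There are $J\le(2N)^N$ certificates.

These polytopes have union $\Theta^{\neg a}$. If $\theta\in\mathcal B_s(S,\gamma)$ and $\gamma$ starts at $b$, then $\mathrm{str}(a,b)\le s\le\mathrm{str}(b,a)$. Conversely, suppose that $s=\mathrm{str}(b,a)\ge\mathrm{str}(a,b)$, which forces $s\ge1/2$. Let $S$ be the set reachable from $a$ through entries larger than $s$, so that $b\notin S$. Take a strongest path from $b$ to $a$, and keep the part starting at its last vertex outside $S$. This gives a certificate whose box contains $\theta$.

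**The statistic.** Put
$$k(\theta,s)=\mathbf 1\{s\notin\{1/2,1\}\}+\#\{d:\theta_d\notin\{0,1,s,1-s\}\}.$$
Let $R_t$ be the maximum of $t^{-k(\theta,s)/2}P_\theta(X^{:t})$ over all certificates, all $s\in\mathcal S_t$ and all $\theta\in\mathcal B_s(S,\gamma)$. We check (5).

For the lower bound, let $\hat\theta$ maximise the likelihood over $C=C(S,\gamma)$, and put $s=\min_{e\in\gamma}\hat\theta_e$. Then $\hat\theta\in\mathcal B_s(S,\gamma)$. Each coordinate outside $\{0,1,s,1-s\}$ can be moved slightly in both directions within $C$. If $1/2<s<1$, the entries equal to $s$ can also be moved together in both directions. These moves are linearly independent, so the smallest face containing $\hat\theta$ has dimension at least $k(\hat\theta,s)$. When $1/2<s<1$, stationarity along the joint move says that $s$ is the average of $\hat\mu_{t,e}$ over the at most $D$ ordered pairs with $\hat\theta_e=s$. Thus $s\in\mathcal S_t$ in every case, and the lower bound follows.

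For the upper bound, label each coordinate with $0$, $1$, $1/2$, $s$, $1-s$ or "free". Treating $s$ as a variable, a labelling defines an affine subspace. Every $\theta\in\mathcal B_s(S,\gamma)$ lies in such a subspace of dimension at most $k(\theta,s)$. So (5) holds with $|\mathcal F|\le6^DJ$, and Theorem 3 gives $\log(AB)=O(N^2\log N)$.

**The computation.** Fix $s$ and a certificate whose path starts with the arc $(b,v)$. The optimisation over the box separates across unordered pairs. The only pair constrained by both the path and the cut is $\{b,v\}$. For that pair, $\theta_{bv}\ge s$ implies $\theta_{vb}\le s$, which also shows that $x_{bv}\ge y_{vb}$. The minimal total cost over the box is therefore
$$\sum_{i<j}c^0_{ij}+x(\gamma)+y(S)-y_{vb},$$
where $x(\gamma)$ is the length of $\gamma$. We claim that the minimum of $x(\gamma)+y(S)-y_{vb}$ over certificates is $\Delta_s$.

It is clearly at least $\Delta_s$. Conversely, take $b$, $v$, $S$ and a simple path $\gamma'$ from $v$ to $a$ attaining $\Delta_s$. If $\gamma'$ stays in $S$, prepending $b$ gives a certificate of value $\Delta_s$. Otherwise, the part of $\gamma'$ starting at its last vertex outside $S$ gives a certificate. Its value is at most $x(\gamma')+y(S)$, which is at most $\Delta_s$ because $x_{bv}\ge y_{vb}$. Algorithm 1 thus returns $R_t$.

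Each minimum of $c_e$ in step 1 is attained in $\{0,1,s,1-s,\hat\mu_{t,e}\}$. Step 2 needs $O(N^2)$ minimum cuts, at cost $O(N^3)$ each. Since $|\mathcal S_t|=O(N^4t)$, the total cost is $O(N^9t)$. ∎

## F Proof of Theorem 5

**Attainability.** For $t\ge2$, replace $\theta\in\Theta^a$ by $\theta'=(1-1/t)\theta+1/(2t)$. This preserves the ordering of the entries, so $\theta'\in\Theta^a$. Moreover, $P_\theta(X^{:t})\le4^DP_{\theta'}(X^{:t})$ and $\|\eta(\theta')\|_\infty\le\log(2t)$. Hence
$$\log R_t\le D\log4+t\max_{\theta\in\Theta^a}\ell_\theta(\mu)+t\log(2t)\,\|\hat\mu_t-\mu\|_1.$$
We also have $P_{\pi_0}(X^{:t})\ge(t+1)^{-D}P_\mu(X^{:t})$ and $\mathbb E_\mu\|\hat\mu_t-\mu\|_1\le D/(2\sqrt t)$. Together these give (7) with $c=1$. The case $t=1$ follows from (6), since $K\le D\log 2$.

**The reduction.** Approximating the optimum of Set Cover within any constant factor is NP-hard [15]. Take sets $S_1,\dots,S_n$ covering a universe of $k$ elements, and let $\mathrm{OPT}$ be the size of a smallest cover. Put $\delta=1/(8kn)$.

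The candidates are $a$, a chain $y_{i,1},\dots,y_{i,k}$ for each set, a candidate $z_u$ for each element, and $v_1,\dots,v_{kn}$. Define

- $\mu=3/4$ on all arcs $z_u\to v_l$ and $v_l\to a$;
- $\mu=3/4-\delta$ on the arcs of each chain $a\to y_{i,1}\to\dots\to y_{i,k}$, and on $y_{i,k}\to z_u$ for $u\in S_i$;
- $\mu=1/2$ on all remaining pairs.

We claim that
$$\tfrac12k\delta^2\,\mathrm{OPT}\le K(\mu)\le11k\delta^2\,\mathrm{OPT}.\tag{13}$$

For the upper bound, take an optimal cover. Raise its chains to $3/4$, together with one arc from these chains into each $z_u$. Now $a$ reaches the chosen chains, all $z_u$ and all $v_l$ with strength $3/4$, the largest entry. It reaches every other candidate with strength $3/4-\delta$, and no entry leaving those candidates is larger. So $a$ wins. We changed at most $2k\,\mathrm{OPT}$ coordinates, each at a cost of at most $16\delta^2/3$.

For the lower bound, suppose that $\theta\in\Theta^a$ has $\mathrm{KL}(\mu,\theta)<\frac12k\delta^2\mathrm{OPT}$. By Pinsker's inequality, every coordinate moves by less than $1/16$, and fewer than $k\,\mathrm{OPT}\le kn$ coordinates move by $\delta/2$ or more.

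For each $u$, one of the $kn$ arc-disjoint paths $z_u\to v_l\to a$ thus has strength above $3/4-\delta/2$. Since $a$ wins, some path from $a$ to $z_u$ has strength above $3/4-\delta/2$ as well. Such a path can use only the arcs in the first two items above. It therefore runs through the whole chain of a set containing $u$, and all $k$ arcs of that chain moved by more than $\delta/2$. These sets form a cover, so at least $k\,\mathrm{OPT}$ coordinates moved by that much. This contradiction proves (13).

**Simulation.** Run the supposed algorithm on data simulated from $\mu$, and put $Z=t^{-1}\log\max(E_t,1)$. The centre of the cube is a null parameter, so $E_t\le2^{Dt}$ and $Z\in[0,D]$. Applying (7) to $E_t$, and Jensen's inequality to the e-variable $(1+E_t)/2$, gives
$$cK(\mu)-q(N)t^{-1/4}\le\mathbb E_\mu Z\le K(\mu)+t^{-1}\log2.$$
By (13), $1/K(\mu)$ is polynomially bounded in the size of the instance. Take $t$ and the number of runs to be sufficiently large polynomials. By Hoeffding's inequality, the average of $Z$ then lies in $[cK(\mu)/2,\,2K(\mu)]$ with probability at least $2/3$. By (13), this approximates $\mathrm{OPT}$ within a constant factor, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
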